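\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\st}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\title{ReLU Scores Have Exactly Three Minimax Rates\\ in Multi-Relational Network Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for recovering a multi-relational network whose score function is an arbitrary fixed ReLU network. Entities have separate head and tail embeddings, and the number of relations is fixed. With $m$ parameters and $n$ expected observations, the risk has order $\frac mn$, $\frac mn\log\log\frac nm$ or $\frac mn\log\frac nm$. No other rate is possible, whatever the depth, width, weights or latent dimension. All three rates occur, and maximum likelihood always attains the correct one. For rational weights, an algorithm decides which rate holds. We also characterize the Lipschitz semialgebraic scores with risk of order $\frac mn$. Every other such score with rational coefficients loses at least a factor $\log\log\log\frac nm$, and this is sharp.
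\end{abstract}

\section{Introduction}

A knowledge base stores facts as triples consisting of a head entity, a tail entity and a relation. It is therefore a multi-relational network (MRN), of which usually only a small part has been observed. Embedding methods fill in the rest. They attach latent vectors to entities and relations, and a score function $\phi$ turns these vectors into the log odds of an edge. Many scores in use are not smooth. The translation model with the $\ell_1$ norm \citep{bordes} and the multilayer perceptron score of \citet{he} are both piecewise affine.

\citet{wang} asked how accurately an MRN can be recovered under a general score. For every Lipschitz $\phi$, they bounded the risk of the maximum likelihood estimator (MLE) by a multiple of $\frac mn\log\frac nm$, where $m$ counts the parameters and $n$ the expected observations. They also stated a lower bound of order $\frac mn$. Later analyses of ReLU knowledge graph models use the pseudo-dimension, and their bounds also contain logarithms \citep{liu,zhang}. The rate $\frac mn$ is known for inner product models \citep{ma}. A logarithm is known to be necessary for smooth graphons, where the kernel itself is unknown \citep{gao}. These results do not tell us the minimax rate of a given nonsmooth score, or even which rates are possible.

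Two features make the question difficult. The embeddings are not identifiable and may concentrate on the kinks of $\phi$, so no information matrix is available. Moreover, the least favorable embeddings change with $n$ and may involve more and more length scales.

In this paper, we answer the question for all continuous piecewise affine scores, in the model with separate head and tail embeddings and a fixed number of relations. The minimax risk has one of the three orders
\[
\frac mn,\qquad \frac mn\log\log\frac nm,\qquad \frac mn\log\frac nm,
\]
and the MLE attains it (Theorem~\ref{thm:main}). Thus each of the two rates in \citet{wang} is correct for some scores, and there is exactly one further possibility. The result needs no identifiability or separation condition. It holds as soon as $n/m$ exceeds a constant.

The proof has two parts. We first show that the factor multiplying $m/n$ is governed by \emph{stars}: submatrices of scores that are nearly diagonal once a constant is removed from each column. We then encode stars as sequences in a polytope. If arbitrarily long sequences exist, they can be rebuilt from finitely many geometric progressions. If they are much longer than geometric progressions allow, they can be rebuilt from arithmetic progressions. These two facts exclude all intermediate rates.

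Several ideas come from earlier work. The use of local entropy goes back to \citet{lecam} and \citet{birge}. Our stars are a variant of those of \citet{hanneke}, who related them to local entropy for binary classes, and of the real-valued version of \citet{foster}. Lemma~\ref{lem:one} adapts their approach, using the sampling distribution of \citet{langberg}. The lower bound generalizes the clustering argument of \citet{gao}. Replacing a long sequence by a canonical one is a theme of \citet{bukh}, and \citet{berg} decide the existence of infinite cliques defined by linear inequalities. Here we also need the size of the margin as a function of the length. Finally, factors $\log\log n$ and $\log n$ are known in particular nonregular models \citep{hartigan,fukumizu,shen}. We know of no earlier result that lists all rates for a whole class of latent variable models.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives a score for each rate. Section~\ref{sec:end} discusses what remains open. The Appendix contains the proofs.

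\section{Problem setup}\label{sec:setup}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$ and $\sigma(t)=e^t/(1+e^t)$. The Kullback--Leibler divergence between Bernoulli laws is $D(p\|p')$, and $\cN(\eps,T,d)$ is the covering number of $T$ in a pseudometric $d$. Polytopes are compact and convex. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the score, its domain and the number of relations, but not on the number of entities, the sampling rate or the true embeddings. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Model}
There are $N$ entities and $K$ relations, with $K$ fixed. Entity $i$ has an embedding $\theta_i=(u_i,v_i)\in\cU\times\cV$. It uses $u_i$ as a head and $v_i$ as a tail. Relation $k$ has a parameter $w_k\in\cW$. The sets $\cU,\cV,\cW$ are polytopes. All these vectors together form $\vartheta\in\Theta=(\cU\times\cV)^N\times\cW^K$, which has $m\asymp N$ coordinates. For $\lambda=(i,j,k)\in\Lambda=[N]^2\times[K]$, put
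\[
\Phi_\lambda(\vartheta)=\phi(u_i,v_j,w_k),\qquad M_\lambda(\vartheta)=\sigma(\Phi_\lambda(\vartheta)).
\]
A superscript $*$ marks true values. The edge indicators $Y_\lambda$ are independent Bernoulli variables with means $M^*_\lambda$. Each $\lambda$ enters the observed set $\cO$ with probability $\gamma$, independently of everything else. We put
\[
n=\gamma N^2K,\qquad \nu=\gamma N\asymp n/m .
\]

This is the model of \citet{wang}, on polytopes, for scores that read separate blocks of the embedding in the two roles. It also describes bipartite networks, such as those between users and items. The submodel with $\cU=\cV$ and $u_i=v_i$ is called the \emph{shared model}.

\begin{assumption}\label{ass}
The score $\phi$ is Lipschitz and semialgebraic, and it is not a function of $w$ alone.
\end{assumption}

Semialgebraic means that the graph of $\phi$ is a finite Boolean combination of sets defined by polynomial inequalities. Assumption~\ref{ass} is in force throughout, and $B=\max(1,\sup|\phi|)$. We call $\phi$ a \emph{ReLU score} if it is continuous and affine on each of finitely many polytopes covering its domain. This includes every feedforward network built from affine maps, ReLU units and max pooling.

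\subsection{Estimation}
The MLE is $\hat M=M(\hat\vartheta)$, where $\hat\vartheta$ is any maximizer over $\Theta$ of $l(\Phi(\vartheta))$ and
\[
l(\Phi)=\sum_{\lambda\in\cO}\bigl\{Y_\lambda\Phi_\lambda-\log(1+e^{\Phi_\lambda})\bigr\}.
\]

\subsection{Evaluation criteria}
The loss and the minimax risk are
\[
L(\tilde M,M^*)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}D(M^*_\lambda\|\tilde M_\lambda),
\qquad
R=\inf_{\tilde M}\sup_{\vartheta^*\in\Theta}E\,L(\tilde M,M^*).
\]
The infimum is over all estimators, which may use $\phi$ and $\gamma$. The minimax risk in the shared model is $R_{\rm sh}$.

\section{Main Results}\label{sec:main}

A \emph{section} of $\phi$ is a function $f(x,y)=\phi(x,y,w)$ or $f(x,y)=\phi(y,x,w)$ with $w$ fixed. We regard $x$ as a candidate embedding of one entity and $y$ as the embedding of a neighbor.

\begin{definition}
Let $q\ge2$ and $0\le\eta\le1/2$. A \emph{$(q,\eta)$-star} consists of a section $f$, points $(x_j,y_j)$ and numbers $b_j$, $j\in[q]$, such that
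\begin{equation}\label{eq:star}
h_j:=|f(x_j,y_j)-b_j|>0,\qquad |f(x_l,y_j)-b_j|\le\eta h_j\quad(l\ne j).
\end{equation}
The $h_j$ are its \emph{heights}, $\min_jh_j$ is its \emph{margin}, and $\sum_jh_j^{-2}$ is its \emph{cost}. A \emph{$q$-star} is a $(q,1/q)$-star. We let $\st(\eps)$ be the largest $q$ for which a $q$-star with margin at least $\eps$ exists, and put $\st(\eps)=2$ if there is none.
\end{definition}

In a star, a neighbor at $y_j$ detects the candidate $x_j$ and says little about the others. Any $q'\ge2$ members of a $q$-star form a $q'$-star. By \eqref{eq:star},
\begin{equation}\label{eq:sep}
h_j/2\le|f(x_j,y_j)-f(x_l,y_j)|\qquad(l\ne j).
\end{equation}
Hence $h_j\le4B$ and $|b_j|\le5B$. Also, the points $x_j$ of a star with margin $\eps$ are $c\eps$-separated, so $\st(\eps)\le C\eps^{-C}$ for $\eps\le1$.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
For $\nu\ge2$, $\vartheta^*\in\Theta$ and $t\ge0$,
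\[
P\left(L(\hat M,M^*)>C\Bigl\{\frac{\log\st(1/\nu)}{\nu}+\frac tn\Bigr\}\right)\le e^{-t}.
\]
In particular, $E\,L(\hat M,M^*)\le C\nu^{-1}\log\st(1/\nu)$. The same bounds hold if the likelihood is maximized over any compact subset of $\Theta$ containing $\vartheta^*$.
\end{theorem}

Inserting $\st(\eps)\le C\eps^{-C}$ recovers the rate $\frac mn\log\frac nm$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item For $\nu\ge C$, we have $R\ge c/\nu$. If $\cU=\cV$, then also $R_{\rm sh}\ge c/\nu$.
\item If $q\ge C$ and there is a $q$-star with cost $2K\nu/\log q$, then $R\ge c\,\nu^{-1}\log q$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) does not follow from the lower bound of \citet{wang}. Their Assumption~3 makes $\sigma\circ\phi$ injective on an open set of dimension greater than one, which is impossible for a continuous real function.
\end{remark}

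\subsection{The three rates}

The next theorem is the geometric core of the paper.

\begin{theorem}\label{thm:geo}
Every ReLU score has exactly one of the following types.
\begin{enumerate}[(I)]
\item The function $\st$ is bounded.
\item For small $\eps$, we have $\st(\eps)\le\log^C(1/\eps)$. For all large $q$ and all $\kappa\ge q^{Cq}$, there is a $q$-star with cost $\kappa$.
\item For all $q\ge2$ and all $\kappa\ge q^C$, there is a $(q,0)$-star with cost $\kappa$.
\end{enumerate}
If the score and its domain have rational coefficients, the type is computable from them.
\end{theorem}

Combining the three theorems gives our main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a ReLU score. Uniformly over all $N$ and $\gamma$ with $n/m\ge C$,
\[
R\ \asymp\ \sup_{\vartheta^*\in\Theta}E\,L(\hat M,M^*)\ \asymp\
\frac mn\times
\begin{cases}
1&\text{for type I},\\
\log\log(n/m)&\text{for type II},\\
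\log(n/m)&\text{for type III}.
\end{cases}
\]
All three types occur, and the type does not depend on $K$.
\end{theorem}

\subsection{Extensions}

\subsubsection{Semialgebraic scores}
Allowing products of coordinates creates at least one more rate. A gap above the parametric rate remains.

\begin{theorem}\label{thm:semi}
Let $\phi$ be any score satisfying Assumption~\ref{ass}.
\begin{enumerate}[(a)]
\item We have $R\asymp m/n$ uniformly over $n/m\ge C$ if and only if $\st$ is bounded. In that case the MLE attains this rate.
\item Suppose that $\st$ is unbounded and the graph of $\phi$ is defined with rational coefficients. Then $R\ge c\,\frac mn\log\log\log\frac nm$ whenever $n/m\ge C$. Some piecewise quadratic score has exactly this rate.
\end{enumerate}
\end{theorem}

\subsubsection{Shared embeddings}
By Theorem~\ref{thm:upper}, all our upper bounds also hold in the shared model. They are sharp for the following two families.

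\begin{corollary}\label{cor:shared}
Let $\phi$ be a ReLU score with $\cU=\cV$, and let $n/m\ge C$.
\begin{enumerate}[(a)]
\item If $\phi$ is convex or concave, then $R_{\rm sh}\asymp R\asymp m/n$.
\item Let $w\in\cW$, and let $p,p'$ be interior points of $\cU$. Suppose that $\phi(\cdot,\cdot,w)$ is affine near $(p,p)$ and near $(p',p)$, and that for small $x,y$,
\[
\phi(p+x,p'+y,w)=\phi(p,p',w)+a_0^Tx+e_0^Ty+\sum_{s=1}^3\omega_s(a_s^Tx+e_s^Ty)_+ .
\]
Here the $\omega_s$ are nonzero and not all of one sign. Suppose that $e_1,e_2,e_3$ are linearly independent, and that $a_1,a_2,a_3$ are linearly independent modulo the span of $a_0$, $\nabla_u\phi(p,p,w)$, $\nabla_v\phi(p,p,w)$ and $\nabla_v\phi(p',p,w)$. Then $R_{\rm sh}\asymp R\asymp\frac mn\log\frac nm$.
\end{enumerate}
\end{corollary}

Part (a) covers the translation score $b-\|u+a-v\|$, with $w=(a,b)$, for every polyhedral norm. Part (b) says that three hidden units of mixed signs, switching at a common point in general position, already force the full logarithm.

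\section{Examples}\label{sec:ex}

Scalar embeddings are enough to realize each rate.

\begin{proposition}\label{prop:ex}
Let $\cU=\cV=\cW=[0,1/4]$. The following scores have the stated minimax rates, and the MLE attains them.
\[
\begin{array}{l|l}
\phi(u,v,w)&\text{order of }R\\ \hline
-|u-v|&m/n\\
\min(u-v^2,\ v-u^2)_+&(m/n)\log\log\log(n/m)\\
\min(u-v/4,\ v-u/4)_+&(m/n)\log\log(n/m)\\
(w-|u-v|)_+&(m/n)\log(n/m)
\end{array}
\]
\end{proposition}

The last three scores vanish unless $u$ and $v$ are close. To keep all off-diagonal scores equal to zero, one places points in a doubly exponential, a geometric or an arithmetic progression, respectively. At resolution $\eps$, there is room for about $\log\log(1/\eps)$, $\log(1/\eps)$ or $1/\eps$ points. The extra factor in the risk is the logarithm of this number.

\section{Concluding remarks}\label{sec:end}

For ReLU scores, the factor multiplying the parametric rate is determined by a finite calculation on the affine pieces, and it has only three possible orders. The MLE is rate optimal in each case without any tuning.

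The classification is proved for separate head and tail embeddings and fixed $K$. For shared embeddings we have the upper bounds and Corollary~\ref{cor:shared}, but not a complete list, since edges between two uncertain entities can reveal which candidates they use. We also do not know whether semialgebraic scores have rates beyond the four in Proposition~\ref{prop:ex}. Our constants depend on the score, and we have not addressed the computation of the MLE.

\appendix
\section*{Appendix}

For an array $Z$ indexed by $\Lambda$, let $\|Z\|^2=|\Lambda|^{-1}\sum_\lambda Z_\lambda^2$. Taylor's formula gives $D(\sigma(a)\|\sigma(b))\le(a-b)^2/8$ for all real $a,b$. For scores in $[-B,B]$ it gives
\begin{equation}\label{eq:kl}
c\|\Phi-\Phi^*\|^2\le L(\sigma(\Phi),M^*)\le\|\Phi-\Phi^*\|^2/8 .
\end{equation}

\section{The upper bound}

We first treat one entity whose neighbors are known.

\begin{lemma}\label{lem:one}
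Let $f_1,\dots,f_K$ be sections in which $x$ has the same role. Let $\mu$ be a finitely supported probability measure on pairs $(y,k)$, and put $d_\mu(x,x')^2=\int\{f_k(x,y)-f_k(x',y)\}^2d\mu$. For $0<\eps\le\rho$, each closed $d_\mu$-ball of radius $\rho$ can be split into at most $(\st(\eps)\rho/\eps)^C$ sets of diameter at most $4\eps$.
\end{lemma}

\begin{proof}
Let $x_0$ be the center and put $g_x(y,k)=f_k(x,y)-f_k(x_0,y)$. Let $G=\max_x|g_x|$, where $x$ ranges over the ball. Put $\Omega=\{G\ge\eps\}$, $Z=\int_\Omega G^2d\mu$ and $q=\st(\eps)+1$. We claim that $Z\le K^2q^4\rho^2$.

Suppose not. Draw $Kq$ independent points $(y_j,k_j)$ from the law $Z^{-1}G^21_\Omega\,d\mu$, and let $x_j$ attain the maximum defining $G(y_j,k_j)$. For $l\ne j$, conditioning on $x_l$ gives
\[
E\bigl[g_{x_l}(y_j,k_j)^2/G(y_j,k_j)^2\bigr]\le\rho^2/Z .
\]
By Markov's inequality and a union bound, with positive probability all these ratios are at most $q^{-2}$. Some $q$ of the points have the same $k$. With $b_j=f_k(x_0,y_j)$, they form a $q$-star with margin at least $\eps$. This contradicts the choice of $q$.

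A semialgebraic family of sets has finite VC dimension \citep[Chapter~5]{dries}. So the functions $g_x$ form a VC-subgraph class whose index is at most some $V=V(\phi)$. Such a class, with envelope $G$, has $L^2$ covering number at most $C_Vt^{-2V}$ at radius $t\|G\|_{L^2}$, for $0<t<1$ and any finite measure \citep[Theorem~2.6.7]{vdv}. Hence $C(1+\sqrt Z/\eps)^{2V}$ balls of radius $\eps$ cover the class in $L^2(\mu|_\Omega)$. Outside $\Omega$, any two members differ by at most $2\eps$. The lemma follows, since $\st(\eps)\ge2$.
\end{proof}

The neighbors are in fact unknown. The next lemma shows that they induce few essentially different metrics. The exponent $p<2$ is what allows every $\gamma\le1$.

\begin{lemma}\label{lem:design}
Let $g(\xi,\zeta)$ be Lipschitz on a product of two compact subsets of Euclidean spaces. There is $p\in(1,2)$ such that, for $0<\eps\le1/2$, the finitely supported laws of $\zeta$ can be split into at most $\exp(C\eps^{-p})$ classes with
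\[
\|g(\xi,\cdot)\|_{L^2(\mu)}\le C\bigl(\|g(\xi,\cdot)\|_{L^2(\mu')}+\eps\bigr)
\]
for all $\xi$ and all $\mu,\mu'$ in one class.
\end{lemma}

\begin{proof}
We may take the Lipschitz constant to be one. Let $\zeta\in\mathbb R^d$ and $\tau=\eps^{1/d}$. Split the domain of $\zeta$ into at most $C/\eps$ cells of diameter at most $\tau$. Given $\mu$ and an integer $k$, draw $\lceil k\mu(A)\rceil$ independent points from $\mu(\cdot\mid A)$ in each cell $A$, and share the mass $\mu(A)$ equally among them. Call the result $\tilde\mu$. Each drawn point has weight at most $1/k$.

Fix $\xi$. If $|g(\xi,\cdot)|\ge2\tau$ somewhere in a cell, the integrals of $g^2$ over that cell under $\mu$ and $\tilde\mu$ agree within a factor of four. The remaining cells contribute to $\int g^2d\tilde\mu$ a sum $\Sigma$ of independent terms in $[0,a]$, where $a=4\tau^2/k$. Their contribution to $\int g^2d\mu$ is $E\Sigma$. Since $Ee^{\Sigma/a}\le e^{2E\Sigma/a}$ and $Ee^{-\Sigma/a}\le e^{-E\Sigma/(2a)}$, we have
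\[
\tfrac14\int g^2d\mu-\eps^2\le\int g^2d\tilde\mu\le4\int g^2d\mu+\eps^2
\]
with probability at least $1-2e^{-\eps^2/a}$. Take $k=\lceil C\tau^2\eps^{-2}\log(1/\eps)\rceil$. Then some realization satisfies these inequalities on an $\eps$-net of values of $\xi$. So for every $\xi$, the two norms are comparable up to an additive error $C\eps$.

This realization has at most $J=k+\lceil C/\eps\rceil$ atoms. Move them to a fixed $\eps$-net and round their weights down to multiples of $\eps^2/J$. All norms change by at most $C\eps$. There are at most $\exp\{CJ\log(1/\eps)\}$ rounded measures. Classify $\mu$ by its rounded measure, and take any $p$ with $\max(1,2-2/d)<p<2$.
\end{proof}

Let $\cB(\rho)=\{\Phi(\vartheta):\vartheta\in\Theta,\ \|\Phi(\vartheta)-\Phi^*\|\le\rho\}$. Rounding every parameter gives the crude bound
\begin{equation}\label{eq:crude}
\log\cN(\eps,\cB(\rho),\|\cdot\|_\infty)\le CN\log(2+1/\eps).
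\end{equation}

\begin{lemma}\label{lem:entropy}
For $\nu\ge2$, $\rho\ge\nu^{-1/2}$ and $0<\eps\le\rho$,
\[
\log\cN(\eps,\cB(\rho),\|\cdot\|)\le CN\log\{\st(1/\nu)\rho/\eps\}.
\]
\end{lemma}

\begin{proof}
It suffices to find a cover of this size by sets of diameter $C\eps$. We use Lemma~\ref{lem:design} with $\xi=(x,x')$ and $\zeta=(y,y',w,w')$ for the functions
\[
\phi(x,y,w)-\phi(x',y,w),\qquad \phi(x,y,w)-\phi(x',y',w'),
\]
and for their analogues with head and tail exchanged. Let $p\in(1,2)$ work for all four. If $\eps<\nu^{-1/p}$, then $\rho/\eps\ge\eps^{p/2-1}$ and \eqref{eq:crude} is enough. It is also enough if $\eps>1/2$. In the remaining range, $\eps^{-p}\le\nu\le N$ and $\st(\eps)\le\st(1/\nu)$.

Round $w_1,\dots,w_K$ to an $\eps$-net. This moves $\Phi$ by at most $C\eps$ and leaves at most $e^{CN}$ choices. Fix one choice. It remains to cover the pairs $u=(u_i)$, $v=(v_j)$ with $\|\Phi(u,v)-\Phi^*\|\le C\rho$. Define
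\begin{align*}
d_v(x,x')^2&=\frac1{NK}\sum_{j,k}\{\phi(x,v_j,w_k)-\phi(x',v_j,w_k)\}^2,\\
r_{v,i}(x)^2&=\frac1{NK}\sum_{j,k}\{\phi(x,v_j,w_k)-\phi(u_i^*,v_j^*,w_k^*)\}^2 .
\end{align*}
These are squared norms of the kind in Lemma~\ref{lem:design}, under the empirical law of $(v_j,v_j^*,w_k,w_k^*)$. Define $d_u$ and $r_{u,j}$ symmetrically. The pairs $(u,v)$ split into at most $e^{CN}$ classes, within which each of these functions changes by at most a constant factor and an additive $C\eps$.

Fix a class and a member $(u^0,v^0)$. For every member $(u,v)$,
\[
d_{v^0}(u_i,u_i^0)\le r_{v^0,i}(u_i)+r_{v^0,i}(u_i^0)
\le C\{r_{v,i}(u_i)+\eps\}+r_{v^0,i}(u_i^0).
\]
Since $N^{-1}\sum_ir_{v,i}(u_i)^2=\|\Phi(u,v)-\Phi^*\|^2$, it follows that $\sum_id_{v^0}(u_i,u_i^0)^2\le CN\rho^2$. Let $k_i$ be the least positive integer with $d_{v^0}(u_i,u_i^0)\le k_i\rho$. Then $\sum_ik_i\le CN$, so there are at most $e^{CN}$ sequences $(k_i)$.

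Record this sequence. For each $i$, also record which set contains $u_i$ in the partition that Lemma~\ref{lem:one} gives for the $d_{v^0}$-ball of radius $k_i\rho$ about $u_i^0$. Do the same for $v$, using $d_{u^0}$. As $\prod_ik_i\le e^{CN}$, there are at most $\{\st(\eps)\rho/\eps\}^{CN}$ records. If two members $(u,v)$ and $(u',v')$ have the same record, comparability within the class gives $d_v(u_i,u_i')\le C\eps$ and $d_{u'}(v_j,v_j')\le C\eps$ for all $i,j$. Therefore
\[
\|\Phi(u,v)-\Phi(u',v')\|\le\|\Phi(u,v)-\Phi(u',v)\|+\|\Phi(u',v)-\Phi(u',v')\|\le C\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Theorem~3.5 of \citet{dirksen}, with its chaining functionals bounded by entropy integrals. Suppose that a process on $T$ satisfies $P\{|X_a-X_b|>\sqrt t\,d_2(a,b)+t\,d_1(a,b)\}\le2e^{-t}$ for all $t\ge0$. Then for $a_0\in T$ and $t\ge1$, with probability at least $1-e^{-t}$,
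\[
\sup_{a\in T}|X_a-X_{a_0}|\le C\sum_{r=1}^2\Bigl\{\int_0^\infty\log^{1/r}\cN(\eps,T,d_r)\,d\eps+t^{1/r}\operatorname{diam}(T,d_r)\Bigr\}.
\]

Let $X_\Phi=l(\Phi)-El(\Phi)$. Each term of $l$ is $1$-Lipschitz in $\Phi_\lambda$ and is present with probability $\gamma$. Bernstein's inequality gives the increment condition with $d_2=C\sqrt n\,\|\cdot\|$ and $d_1=C\|\cdot\|_\infty$. Put $H=\log\st(1/\nu)$. By Lemma~\ref{lem:entropy} and \eqref{eq:crude}, for $\rho\ge\nu^{-1/2}$ and $t\ge1$,
\begin{equation}\label{eq:chain}
\sup_{\Phi\in\cB(\rho)}|X_\Phi-X_{\Phi^*}|\le C\bigl\{\rho\sqrt{n(NH+t)}+N+t\bigr\}
\end{equation}
with probability at least $1-e^{-t}$.

Now let $t\ge0$ and $\rho_j^2=4^jA(NH+t)/n$, where $A$ is a large constant. For each $j\ge1$, apply \eqref{eq:chain} with $\rho_j$ and $t+j$. The right side is at most $Cn\rho_j^2/\sqrt A$, and the failure probabilities sum to less than $e^{-t}$. On $\cB(\rho_j)\setminus\cB(\rho_{j-1})$, \eqref{eq:kl} gives
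\[
E\{l(\Phi^*)-l(\Phi)\}=nL(\sigma(\Phi),M^*)\ge cn\rho_j^2 .
\]
For $A$ large, every $\Phi(\vartheta)$ outside $\cB(\rho_0)$ therefore has smaller likelihood than $\Phi^*$. The upper bound in \eqref{eq:kl} completes the proof.
\end{proof}

\section{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with (b). By symmetry, let the $x_l$ be head embeddings, and let $\kappa=2K\nu/\log q$. Give every relation the parameter $w$ of the star. The numbers $N/(\kappa h_j^2)$ sum to $N$. Each is at least $\log q/(32KB^2)$, which exceeds one for large $q$. Round them up or down to integers $N_j$ with sum $N$, so that
\[
N/(2\kappa)\le N_jh_j^2\le2N/\kappa .
\]
Place $N_j$ tail embeddings at $y_j$. Draw the head embeddings independently and uniformly from $\{x_1,\dots,x_q\}$. The data for different heads are then independent.

Let $F_l\in\mathbb R^N$ be the row of scores of a head at $x_l$, and let $F_0$ be the corresponding row of numbers $b_j$. In the Euclidean norm, \eqref{eq:star} and \eqref{eq:sep} give
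\[
|F_l-F_0|^2\le4N/\kappa,\qquad |F_l-F_{l'}|^2\ge N/(8\kappa)\quad(l\ne l'\text{ in }[q]).
\]
The divergence of one head's data under $F_l$ from its data under $F_0$ is at most $\gamma K|F_l-F_0|^2/8\le\frac14\log q$. By Fano's inequality, for $q\ge16$ every guess of that head's index is wrong with probability at least $1/2$.

Given an estimator, guess the index whose probabilities are nearest to the estimated ones on the edges out of this head. A wrong guess implies a total squared error of at least $cN/\kappa$ on those edges, because $\sigma'\ge c$ on $[-B,B]$. Summing over heads and using Pinsker's inequality gives $R\ge c/\kappa$.

For (a), choose a section $f$ and a point $y$ such that $f(\cdot,y)$ is not constant. By subdividing a segment, for each small $t$ we find $x,x'$ with $|x-x'|\le t$ and $|f(x,y)-f(x',y)|\ge ct$. Give every relation the parameter of $f$. Place $\lfloor N/2\rfloor$ entities at $y$, and let each of the others choose $x$ or $x'$ by a fair coin. When embeddings are separate, these values go into the appropriate blocks and the other blocks are fixed.

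Changing one coin changes at most $2NK$ scores, each by at most $Ct$. The resulting divergence is at most $C\nu t^2\le1/8$ if $t=c\nu^{-1/2}$. So every guess of that coin is wrong with probability at least $1/4$, even when the other coins are known. As above, a wrong guess costs at least $cNt^2$ on the edges joining the entity to those at $y$. These edge sets are disjoint, so the risk is at least $ct^2$.
\end{proof}

\section{Stars of ReLU scores}

We use the following elementary form of the error bound of \citet{hoffman}.

\begin{lemma}\label{lem:error}
Let $g\ge0$ and $g'$ be continuous and piecewise affine on a polytope. If $g'\le0$ wherever $g=0$, then $g'\le Ag$ for some constant $A\ge1$.
\end{lemma}

\begin{proof}
Subdivide into finitely many polytopes on which both functions are affine. One constant works at all their vertices, and hence on all of them.
\end{proof}

An \emph{interval system} consists of a polytope $P$, an affine function $h\ge0$ on $P$, a finite set $S$, and affine functions $\alpha_s\le\beta_s$ on $P$ for $s\in S$. Thus each $z\in P$ carries intervals $[\alpha_s(z),\beta_s(z)]$. Put $\ell_s=\beta_s-\alpha_s$ and $\ell_T=\sum_{s\in T}\ell_s$. A sequence $z_1,\dots,z_q\in P$ is a \emph{$T$-chain} if
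\[
\beta_s(z_l)\le\alpha_s(z_{l+1})\qquad(s\in T,\ l<q).
\]
A \emph{chain} is an $S$-chain. Subsequences and termwise convex combinations of $T$-chains are $T$-chains. To require that a coordinate $t$ be constant along chains, we include the intervals $[t,t]$ and $[-t,-t]$.

\begin{lemma}[Arithmetic progressions]\label{lem:arith}
Let $e\ge0$ be a further affine function on the polytope of an interval system. Exactly one of the following holds, with constants depending on the system and on $e$.
\begin{enumerate}[(a)]
\item For every $q$, there is a chain of length $q$ on which $e=0$ and $h\ge cq^{-|S|}$.
\item There is $\eta_0>0$ such that every chain on which $h\ge\eps>0$ and $e\le\eta_0h$ has length at most $C\log(2+1/\eps)$.
\end{enumerate}
Finitely many linear programs decide which.
\end{lemma}

\begin{proof}
The alternatives are incompatible for large $q$. We use induction on $|S|$. Put $g=\ell_S+e$ and $P_0=\{z\in P:g(z)=0\}$.

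\emph{Case 1: $h>0$ somewhere on $P_0$.} A constant sequence gives (a).

\emph{Case 2: there are $z,z'\in P_0$ with $\alpha_s(z)\le\alpha_s(z')$ for all $s$, strictly for $s$ in a nonempty set $U$.} Apply the induction hypothesis to $S\setminus U$. If (b) holds for it, then (b) holds for $S$. Otherwise take an $(S\setminus U)$-chain $(\tilde z_l)$ as in (a). The points $z+(l/q)(z'-z)$ form a chain with $e=0$, whose inequalities for $s\in U$ have slack at least $c/q$. The functions $\alpha_s,\beta_s$ are bounded. So, with $\delta=c'/q$ and $c'$ small, the points
\[
(1-\delta)\{z+(l/q)(z'-z)\}+\delta\tilde z_l
\]
form a chain. On it, $e=0$ and $h\ge\delta h(\tilde z_l)$. This gives (a).

\emph{Case 3: neither of the above.} Apply Lemma~\ref{lem:error} on $P$ and on the polytope of pairs with $\alpha_s(z)\le\alpha_s(z')$ for all $s$. On these polytopes,
\[
h\le Ag,\qquad \sum_s\{\alpha_s(z')-\alpha_s(z)\}\le A\{g(z)+g(z')\}.
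\]
Take $\eta_0=1/(2A)$. On a chain as in (b), $e\le g/2$. Hence $g\le2\ell_S$ and $\ell_S\ge\eps/(2A)$. Suppose that $k$ of its points have $\ell_S\in[a,2a]$, and let $z,z'$ be the first and last of them. Then
\[
(k-1)a\le\sum_s\{\alpha_s(z')-\alpha_s(z)\}\le8Aa .
\]
Thus each dyadic range of $\ell_S$ contains at most $8A+1$ points, which gives (b).

Case 2 cannot occur when $S$ is empty, so this also starts the induction. Each case distinction is a linear program.
\end{proof}

Let $0<\omega\le1$ and $T'\subsetneq T\subseteq S$. An \emph{$\omega$-step from $T$ to $T'$} is a pair $z,z'\in P$ such that
\begin{enumerate}[(i)]
\item $\ell_T(z)=0$, $\ell_{T'}(z')=0$, and $\alpha_s(z')=\alpha_s(z)$ for $s\in T'$;
\item either $\alpha_s(z')-\beta_s(z)\ge\omega$ for all $s\in T\setminus T'$, or $\alpha_s(z)-\beta_s(z')\ge\omega$ for all $s\in T\setminus T'$.
\end{enumerate}
An \emph{$\omega$-certificate} consists of sets $S=T_0\supsetneq\dots\supsetneq T_k$ with $k\ge0$, an $\omega$-step from each set to the next, and a point $z_*\in P$ with $\ell_{T_k}(z_*)=0$ and $h(z_*)\ge\omega$. It contains at most $2|S|+1$ points.

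\begin{lemma}[Geometric progressions]\label{lem:geom}
If an interval system has arbitrarily long chains on which $h>0$, then it has an $\omega$-certificate for some $\omega>0$. Conversely, let $A_0\ge1$ bound all $|\alpha_s|$ and $|\beta_s|$. An $\omega$-certificate gives, for each $q$, a chain of length $q$ on which $h\ge\omega\{\omega/(4A_0)\}^{q|S|}$.
\end{lemma}

\begin{proof}
We prove the converse first. Put $\varrho=\omega/(4A_0)$. Consider a step from $T$ to $T'$ satisfying the first option in (ii). The points
\[
z+\varrho^{q-l}(z'-z),\qquad l\in[q],
\]
have constant, degenerate intervals for $s\in T'$. For $s\in T\setminus T'$, their intervals are $\alpha_s(z)+\varrho^{q-l}[a,b]$ with $\omega\le a\le b\le2A_0$. Consecutive intervals are separated by at least $2A_0\varrho^{q-1}$. For the second option in (ii), the same holds after reversing the sequence. Combining this sequence with any $T'$-chain, with weights $1-\varrho^q$ and $\varrho^q$, therefore gives a $T$-chain. Start from the constant $T_k$-chain $z_*$ and go backwards through the steps. Each step multiplies the lower bound on $h$ by $\varrho^q$.

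For the first assertion, suppose that a sequence of steps has reached $T$ and that no terminal point $z_*$ exists for $T$. Then $h>0$ implies $\ell_T>0$, so $t=|T|\ge1$. We show that a further step exists. This suffices, because the sets decrease.

Assume that there is none, for any $\omega>0$. Let $\gap_s(z,z')$ be the distance between the $s$th intervals of $z$ and $z'$. For nonempty $U\subseteq T$, put
\[
g_U(z,z')=\ell_T(z)+\sum_{s\in T\setminus U}\{\ell_s(z')+\gap_s(z,z')\}.
\]
This vanishes exactly when (i) holds with $T'=T\setminus U$. On its zero set, both $\min_{s\in U}\{\alpha_s(z')-\beta_s(z)\}$ and $\min_{s\in U}\{\alpha_s(z)-\beta_s(z')\}$ are nonpositive. By Lemma~\ref{lem:error}, there is $A\ge1$ such that
\begin{equation}\label{eq:nostep}
\min_{s\in U}\gap_s(z,z')\le A\,g_U(z,z')
\end{equation}
for every nonempty $U\subseteq T$ and any two members of a chain, in either order.

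Take a chain of length $k+2t$ on which $h>0$. Among its middle $k$ members, let $z$ minimize $\ell_T$, with value $\rho>0$. At least $(k-1)/2$ middle members lie on one side of $z$. Let $z^{(0)}$ be the farthest of these, and let $z^{(1)},\dots,z^{(t)}$ be the next members in the same direction. The intervals of the intermediate members lie between those of $z$ and $z^{(0)}$, so
\[
\sum_{s\in T}\gap_s(z,z^{(0)})\ge(k-3)\rho/2 .
\]
Put $Q=A(1+t)$ and
\[
U_i=\{s\in T:\gap_s(z,z^{(i)})>Q^{t-i}\rho\},\qquad 0\le i\le t .
\]
These sets increase with $i$, and $U_0$ is nonempty if $k$ is large. Hence $U_i=U_{i+1}$ for some $i<t$. For $s\in T\setminus U_i$,
\[
\ell_s(z^{(i)})+\gap_s(z,z^{(i)})\le\gap_s(z,z^{(i+1)})\le Q^{t-i-1}\rho .
\]
Thus $A\,g_{U_i}(z,z^{(i)})\le Q^{t-i}\rho$. This contradicts \eqref{eq:nostep} and the definition of $U_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
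The three types are mutually exclusive, since a star with cost $\kappa$ has margin at least $\kappa^{-1/2}$.

\emph{Step 1: patterns.} For each of the two roles of $x$, choose affine functions $F_s(x)$ and $G_s(y,w)$, $s\in[r]$, with the following property. The score is affine on each subset of its domain obtained by prescribing a weak sign for every $F_s-G_s$. The hyperplanes bounding its pieces provide such functions.

Order the members of a star by decreasing height, and let $I_{s,l}$ be the closed interval with endpoints $F_s(x_l)$ and $G_s(y_l,w)$. Among $k$ intervals, at least $\sqrt k$ have a common point or at least $\sqrt k$ are pairwise disjoint. Also, any sequence of $k$ reals has a monotone subsequence of length at least $\sqrt k$. Apply these facts for each $s$ in turn. From a star with $q$ members we obtain a subsequence of length at least $cq^{4^{-r}}$ on which:
\begin{itemize}
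\item $f(x_l,y_l)-b_l$ and each $F_s(x_l)-G_s(y_l,w)$ have a constant weak sign;
\item for each $s$, the intervals $I_{s,l}$ either contain a common point $t_s$, or are disjoint and move monotonically with $l$.
\end{itemize}
Call $s$ \emph{stationary} in the first case and \emph{moving} in the second. Negating both $F_s$ and $G_s$ if necessary, we let all moving intervals move to the right. The role of $x$ and all the choices just made form a \emph{pattern}. There are finitely many patterns.

\emph{Step 2: the interval system of a pattern.} Its points are $z=(x,y,b,w,t)$, where $t$ lists the $t_s$ for stationary $s$ and two further numbers $t_-,t_+$. We require that $x,y,w$ lie in their domains, that the signs be those of the pattern, and that each $t_s$ lie between $F_s(x)$ and $G_s(y,w)$. All auxiliary coordinates, here and below, are confined to a large fixed box. This defines a polytope on which $h(z)=|f(x,y)-b|$ is affine. For each moving $s$, we include the interval with endpoints $F_s(x)$ and $G_s(y,w)$. We also require $w$ and $t$ to be constant along chains.

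In every chain, the pattern prescribes the weak signs of $F_s(x_l)-G_s(y_j,w)$ for $l<j$, and also for $l>j$. Hence there are affine functions $A_\pm,A'_\pm$, depending only on the pattern, such that $f(x_l,y_j)=A_\pm(x_l)+A'_\pm(y_j,w)$. The sign is $-$ for $l<j$ and $+$ for $l>j$. Put
\[
X_\pm(z)=A_\pm(x)-t_\pm,\qquad Z_\pm(z)=A'_\pm(y,w)+t_\pm-b .
\]
Then in every chain,
\begin{equation}\label{eq:split}
f(x_l,y_j)-b_j=
\begin{cases}
X_-(z_l)+Z_-(z_j),&l<j,\\
X_+(z_l)+Z_+(z_j),&l>j.
\end{cases}
\end{equation}
Conversely, a $(k,\eta)$-star with this pattern and $h_1\ge\dots\ge h_k$ becomes a chain if we put $t_-=A_-(x_1)$ and $t_+=A_+(x_k)$. For $1<j<k$, it satisfies
\begin{equation}\label{eq:errors}
|Z_\pm(z_j)|\le\eta h_j,\qquad |X_-(z_j)|\le2\eta h_k,\qquad |X_+(z_j)|\le2\eta h_{j-1}.
\end{equation}
The first bound is \eqref{eq:split} with $l=1$ or $l=k$. The others follow from
\[
X_-(z_j)=f(x_j,y_k)-f(x_1,y_k),\qquad X_+(z_j)=f(x_j,y_{j-1})-f(x_k,y_{j-1}).
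\]

\emph{Step 3: polynomial or polylogarithmic size.} For each pattern, add a coordinate $e$ with $e\ge|X_\pm|$ and $e\ge|Z_\pm|$, and apply Lemma~\ref{lem:arith}. If (a) holds for some pattern, then \eqref{eq:split} gives $(q,0)$-stars with margin at least $q^{-C}$ for all $q\ge2$.

Otherwise (b) holds for all patterns, with a common $\eta_0$. Consider a $q$-star with margin at least $\eps$ and $q\ge4/\eta_0$. At least $cq/\log(2+1/\eps)$ of its heights agree within a factor of two. Apply Step~1 to these members and delete the first and last. By \eqref{eq:errors}, we obtain a chain on which we can take $e=4h/q$. Therefore
\[
c\{q/\log(2+1/\eps)\}^{4^{-r}}-2\le C\log(2+1/\eps),
\]
and $\st(\eps)\le\log^C(1/\eps)$ for small $\eps$.

\emph{Step 4: unbounded stars have margin $q^{-Cq}$.} For a pattern and $0<\eta\le1/6$, extend the system of Step~2 in a different way. Add coordinates $g_0,g_1$ subject to
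\[
0\le g_0\le h\le g_1,\qquad |Z_\pm|\le\eta h,\qquad |X_-|\le2\eta g_0,\qquad |X_+|\le2\eta g_1 .
\]
Require $g_0$ to be constant along chains, and add the interval $[-g_1,-h]$. Call the resulting polytope $P_\eta$. It increases with $\eta$.

In a chain of this system, $g_0(z_l)\le h(z_j)$ for all $l,j$, and $g_1(z_l)\le h(z_j)$ for $l>j$. By \eqref{eq:split}, a chain of length $q$ with $h>0$ is a $(q,3\eta)$-star. Conversely, by \eqref{eq:errors}, the interior members of a $(k,\eta)$-star as in Step~2 form a chain, with $g_0=h_k$ and $g_1(z_j)=h_{j-1}$.

Since there are finitely many patterns, Step~1 and Lemma~\ref{lem:geom} now show that $\st$ is unbounded if and only if
\begin{equation}\label{eq:sentence}
\text{for some pattern, every $P_\eta$ has an $\omega$-certificate for some $\omega>0$.}
\end{equation}
For such a pattern, let $\omega(\eta)$ be the supremum of the possible $\omega\in(0,1]$. A certificate consists of a bounded number of points, so this positive function is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity \citep[Section~2.6]{bcr}. Applied to $1/\omega(1/t)$, this gives $\omega(\eta)\ge\eta^C$ for small $\eta$. Take $\eta=1/(3q)$ and $\omega=\omega(\eta)/2$ in Lemma~\ref{lem:geom}, where $A_0$ and $|S|$ do not depend on $\eta$. We obtain $q$-stars with margin at least $q^{-Cq}$ for all large $q$.

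\emph{Step 5: adjusting the cost.} The stars built in Steps~3 and~4 have cost at most $q^C$ and $q^{Cq}$, respectively. Each comes from a polytope that has arbitrarily long chains, namely the face $\{e=0\}$ or $P_\eta$. The sum of $\ell_S$ along a chain is bounded. By compactness, the polytope contains a point $z_0$ with $\ell_S(z_0)=0$. Then $(z_0,z_0)$ is a chain, so $h(z_0)\le h(z_0)/2$ by \eqref{eq:split}, and thus $h(z_0)=0$.

For $0<\delta\le1$, replacing $z_l$ by $(1-\delta)z_0+\delta z_l$ preserves the chain and multiplies its cost by $\delta^{-2}$. Hence every larger cost is attained. So the first case of Step~3 gives type III. The second gives type I if $\st$ is bounded and type II if it is not.

Finally, for rational coefficients, Lemma~\ref{lem:arith} decides whether the type is III. Statement \eqref{eq:sentence} is a first-order sentence about the real numbers, so Tarski's procedure decides whether the type is I.
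\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the three types, $\log\st(1/\nu)$ is at most $C$, $C\log\log\nu$ and $C\log\nu$, respectively. Theorem~\ref{thm:upper} gives the upper bounds. Theorem~\ref{thm:lower}(a) gives the lower bound for type I. For type II take $q=\lfloor\sqrt{\log\nu}\rfloor$, and for type III take $q=\lfloor\nu^c\rfloor$ with $c$ small. For large $\nu$, Theorem~\ref{thm:geo} supplies a $q$-star with cost $2K\nu/\log q$, and Theorem~\ref{thm:lower}(b) applies. The definition of a star does not involve $K$. All types occur by Proposition~\ref{prop:ex}, proved below.
\end{proof}

\section{Extensions and examples}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
If $\st$ is bounded, apply Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). Otherwise there is a $q$-star for every $q$, with some cost $\kappa\ge q/(16B^2)$. Choose $N$ and $\gamma$ with $\nu=\kappa\log q/(2K)$. Theorem~\ref{thm:lower}(b) gives $\nu R\ge c\log q$. Letting $q\to\infty$ proves (a).

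For (b), let $\mathcal K_q$ be the set of costs of $q$-stars. The margin of a $q'$-star tends to zero as $q'\to\infty$. Keeping $q$ of its members, including the lowest one, shows that $\mathcal K_q$ is unbounded.

Each condition in \eqref{eq:star} is a fixed quantifier-free formula with integer coefficients in the variables $(x_l,y_j,w,b_j,h_j,\eta)$. Add the equations $q\eta=1$, $\kappa_jh_j^2=1$ and $\kappa=\sum_j\kappa_j$. This describes $\mathcal K_q$ by an existential formula with one free variable and $O(q)$ quantified variables. Its polynomials have bounded degree and coefficients of bit size $O(\log q)$.

Eliminating one block of $k$ quantified variables from such a formula, with degrees at most $d\ge2$ and bit sizes at most $\tau$, produces univariate integer polynomials of degree $d^{O(k)}$ and bit size $\tau d^{O(k)}$ \citep[Theorem~14.16]{bpr}. By Cauchy's bound, the roots of the nonzero polynomials obtained here have absolute value at most $\exp(e^{Cq})$. Membership in $\mathcal K_q$ does not change beyond the largest root. Since $\mathcal K_q$ is unbounded, it contains every $\kappa>\exp(e^{Cq})$. Now apply Theorem~\ref{thm:lower}(b) with $q=\lfloor c\log\log\nu\rfloor$. Sharpness is shown in Proposition~\ref{prop:ex}.
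\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
For (a), it suffices by Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) to bound the size of a $q$-star with $q\ge4$. Negating $\phi$ if necessary, write $f(x,y)=\max_{s\le r}\{A_s(x)+A_s'(y)\}$, with $r$ independent of $w$.

Consider first the indices with $f(x_j,y_j)=b_j+h_j$. Suppose that two of them, $j$ and $l$, attain this maximum at the same $s$, with $A_s(x_l)\ge A_s(x_j)$. Then $f(x_l,y_j)\ge b_j+h_j$, contrary to \eqref{eq:star}. So there are at most $r$ such indices.

Order the remaining indices by decreasing height. Color each pair $l<j$ by an $s$ attaining the maximum in $f(x_l,y_j)$. If all three pairs in $l<j<k$ had color $s$, then
\begin{align*}
(1-1/q)h_j&\le f(x_l,y_j)-f(x_j,y_j)\le A_s(x_l)-A_s(x_j)\\
&=f(x_l,y_k)-f(x_j,y_k)\le2h_j/q,
\end{align*}
which is false. By Ramsey's theorem, the number of these indices is bounded in terms of $r$.

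For (b), the upper bound is Theorem~\ref{thm:upper}, and $R_{\rm sh}\le R$. After relabeling the three units and rescaling them by positive factors, $(\omega_1,\omega_2,\omega_3)=\pm(1,1,-2)$. Choose $\xi$ orthogonal to the four listed vectors with $a_s^T\xi=1$ for $s=1,2,3$. For $l,j\in[q]$, put $x_l=lt\xi$ and choose $y_j$ with $|y_j|\le Cqt$ and
\[
(e_1^Ty_j,e_2^Ty_j,e_3^Ty_j)=(1-j,\,-1-j,\,-j)\,t .
\]
The sum of the three units at $(x_l,y_j)$ is $\pm t$ if $l=j$ and zero otherwise. Take $q=\lfloor\nu^{1/4}\rfloor$ and $t^2=q\log q/(K\nu)$, so that $qt\to0$.

Give every relation the parameter $w$. Spread $\lfloor N/2\rfloor$ entities evenly over the points $p'+y_j$. Draw each of the others uniformly from the points $p+x_l$. By the choice of $\xi$, the only scores that depend on a random index $l$ are those from its entity to the entities at $p'+y_l$. The Fano argument in the proof of Theorem~\ref{thm:lower}(b) now applies, with divergence at most $\gamma K(N/q)t^2/8=\frac18\log q$. It gives $R_{\rm sh}\ge ct^2/q\ge c\nu^{-1}\log\nu$.
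\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The first score is concave. For the last, $w=1/(4q)$ and $x_j=y_j=jw$ give a $(q,0)$-star with margin $1/(4q)$. So it has type III.

The other two scores are symmetric and have the form
\[
f(x,y)=\min\{x-\psi(y),\ y-\psi(x)\}_+,
\]
with $\psi(t)=t^2$ or $\psi(t)=t/4$. In both cases $\psi(t)\le t/4$ on the domain. Taking $x_1=1/4$, $x_{j+1}=\psi(x_j)$ and $y_j=x_j$ gives $(q,0)$-stars for all $q$. Hence $\st$ is unbounded, and the lower bounds already proved in Theorems~\ref{thm:main} and~\ref{thm:semi} apply. By Theorem~\ref{thm:upper}, it remains to bound $\st$ from above.

Take a $q$-star with $q\ge16$ and margin at least $\eps$, ordered so that $x_1<\dots<x_q$. The function $f(\cdot,y)$ is nondecreasing up to $y$ and nonincreasing after $y$. For $1<j<q$, this forces $f(x_j,y_j)=b_j+h_j$ and $x_{j-1}<y_j<x_{j+1}$.

We claim that an interval $[a,2a]$ contains at most five of the $x_j$. Otherwise it contains all the points $x_j,y_j$ of a $4$-star, which we label $1,\dots,4$ in order. On $[a,2a]^2$,
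\[
f(x,y)=\min\{x+\psi(x),\ y+\psi(y)\}-\psi(x)-\psi(y),
\]
so each difference $f(\cdot,y)-f(\cdot,y')$ is monotone there. Choose $\{j,j'\}=\{2,3\}$ with $h_{j'}\le h_j$. The quantity $f(x_l,y_j)-f(x_l,y_{j'})-b_j+b_{j'}$ has absolute value at most $h_j/2$ for $l=1,4$, and at least $3h_j/4$ for $l=j$. This contradicts monotonicity and proves the claim.

Return to the original labels. The claim gives $x_{11}>4x_1$. For $12\le j<q$, we therefore have $f(x_1,y_j)\le x_1\le y_j/4$. Also $h_j\le2y_j$ by \eqref{eq:sep}. Thus
\[
y_j-\psi(x_{j+1})\le f(x_{j+1},y_j)\le f(x_1,y_j)+2h_j/q\le y_j/2,
\]
and so $x_{j-1}\le2\psi(x_{j+1})$. Moreover, $x_{11}\ge x_2-x_1\ge\eps/2$. For $\psi(t)=t/4$, the recursion is $x_{j-1}\le x_{j+1}/2$, which gives $q\le C\log(1/\eps)$ for small $\eps$. For $\psi(t)=t^2$, it is $2x_{j-1}\le(2x_{j+1})^2$ with $2x_q\le1/2$, which gives $q\le C\log\log(1/\eps)$.
\end{proof}

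\begin{thebibliography}{}

\bibitem[Basu et~al., 2006]{bpr}
Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, second edition. Springer.

\bibitem[Bergstr\"a{\ss}er et~al., 2024]{berg}
Bergstr\"a{\ss}er, P., Ganardi, M., Lin, A.~W., and Zetzsche, G. (2024). Ramsey quantifiers in linear arithmetics. \emph{Proceedings of the ACM on Programming Languages}, 8(POPL).

\bibitem[Birg\'e, 1983]{birge}
Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65:181--237.

\bibitem[Bochnak et~al., 1998]{bcr}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bordes et~al., 2013]{bordes}
Bordes, A., Usunier, N., Garcia-Duran, A., Weston, J., and Yakhnenko, O. (2013). Translating embeddings for modeling multi-relational data. In \emph{Advances in Neural Information Processing Systems 26}.

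\bibitem[Bukh and Matou\v{s}ek, 2014]{bukh}
Bukh, B. and Matou\v{s}ek, J. (2014). Erd\H{o}s--Szekeres-type statements: Ramsey function and decidability in dimension 1. \emph{Duke Mathematical Journal}, 163:2243--2270.

\bibitem[Dirksen, 2015]{dirksen}
Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electronic Journal of Probability}, 20(53).

\bibitem[Foster et~al., 2021]{foster}
Foster, D.~J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{Conference on Learning Theory}.

\bibitem[Fukumizu, 2003]{fukumizu}
Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Annals of Statistics}, 31:833--851.

\bibitem[Gao et~al., 2015]{gao}
Gao, C., Lu, Y., and Zhou, H.~H. (2015). Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43:2624--2652.

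\bibitem[Hanneke and Yang, 2015]{hanneke}
Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602.

\bibitem[Hartigan, 1985]{hartigan}
Hartigan, J.~A. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, volume~2.

\bibitem[He et~al., 2017]{he}
He, X., Liao, L., Zhang, H., Nie, L., Hu, X., and Chua, T.-S. (2017). Neural collaborative filtering. In \emph{Proceedings of the 26th International Conference on World Wide Web}.

\bibitem[Hoffman, 1952]{hoffman}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.

\bibitem[Langberg and Schulman, 2010]{langberg}
Langberg, M. and Schulman, L.~J. (2010). Universal $\eps$-approximators for integrals. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

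\bibitem[Le~Cam, 1973]{lecam}
Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53.

\bibitem[Liu et~al., 2024]{liu}
Liu, S., Cai, T., and Li, X. (2024). Representation-enhanced neural knowledge integration with application to large-scale medical ontology learning. arXiv:2410.07454.

\bibitem[Ma et~al., 2020]{ma}
Ma, Z., Ma, Z., and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research}, 21(4).

\bibitem[Shen et~al., 2022]{shen}
Shen, Y., Han, Q., and Han, F. (2022). On a phase transition in general order spline regression. \emph{IEEE Transactions on Information Theory}, 68.

\bibitem[van~den Dries, 1998]{dries}
van~den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van~der Vaart and Wellner, 1996]{vdv}
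van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang et~al., 2020]{wang}
Wang, Z., Tang, X., and Liu, J. (2020). Statistical analysis of multi-relational network recovery. arXiv:2008.13056.

\bibitem[Zhang et~al., 2026]{zhang}
Zhang, J., Racz, M., and Liu, S. (2026). Toward a unified statistical theory of multi-view pretraining for neural knowledge graph learning. arXiv:2607.26346.

\end{thebibliography}

\end{document}
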